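# How different can neighboring cells of a perceptron be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output sequences of a perceptron with $N$ couplings and $\gamma N$ random inputs label the cells of a partition of its coupling space. A replica calculation by Weigt suggested that cells with similar labels always have similar sizes. We ask how much of this holds for *all* cells, taking Gaussian inputs and $N\to\infty$. For every $\gamma<2$, one flipped output can turn a cell with the volume of a teacher's version space into one with the exponentially smaller Gardner volume. For $\gamma$ near 1 we prove a sharp substitute for continuity. If $r$ is the $N$-th root of the volume of a cell, then every cell within error rate $\delta$ of it has $r'\le C\,(r+|\gamma-1|+\delta\ln(e/\delta))^{2/3}$. The exponent is optimal in each of the three terms. As $\gamma\uparrow1$, a single flip can therefore cross one third of the range of crowding indices, and asymptotically no more. At $\gamma=1+\epsilon$ with $\epsilon$ small, the hardest output sequence forces an error rate $\epsilon^3$, up to a logarithmic factor.

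## I. Introduction

Much of what a neural network can learn is encoded in the geometry of its coupling space. The simplest example is the perceptron, which assigns the output $\mathrm{sgn}(J\cdot\xi)$ to an input $\xi\in\mathbb R^N$. A set of $M=\lfloor\gamma N\rfloor$ patterns $\xi^\mu$ divides the coupling vectors into *cells*

$$\mathcal C(\sigma)=\{J:\ \sigma^\mu\,J\cdot\xi^\mu>0\ \ \forall\mu\},\qquad \sigma\in\{-1,1\}^M,$$

some of which may be empty. A student who tolerates errors on a target $s$ may use any cell whose label is close to $s$. These cells form a *cluster*.

Cover [1] counted the nonempty cells. Their typical volume was calculated by Gardner [2] for random outputs and by Györgyi and Tishby [3] for the outputs of a teacher. Both formulas are now theorems [4–6]. Following Monasson and O'Kane [7], Engel and Weigt [8] obtained the distribution of cell sizes by the replica method. Weigt [9] extended this calculation to clusters. He found that their spectrum contracts to a point as the error rate vanishes, and concluded that each cell lies among cells of almost its own size. Recent rigorous work treats large deviations within a version space [10] and the free energy for general bounded continuous potentials [11].

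These results concern typical targets or the overall distribution of sizes. The conclusion of [9] is a statement about all cells, and we know of no rigorous result on it. In the present paper we show that it fails in this generality. We also find the best bound that replaces it near the Vapnik–Chervonenkis load $\gamma=1$, where very small cells first appear. The bound is a power law with exponent $2/3$. Our patterns are Gaussian, except in one proposition, which gives a counterexample for the binary patterns of [9] when $\gamma<1$. The counterexamples use exceptional central cells, so they do not contradict the replica formula for typical ones.

Section II fixes the notation and collects known results. Section III contains the general analysis of small cells. In Sec. IV we join generalization to storage by a single error. Section V proves the two-thirds law, and Sec. VI treats storage with errors in the worst case. The last section is a summary.

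## II. Cells, clusters and crowding indices

Unless stated otherwise, the $\xi^\mu_i$ are independent standard Gaussians. Let $P(\sigma)$ be the fraction of the coupling sphere in $\mathcal C(\sigma)$. It equals the standard Gaussian measure of this cone. The *crowding index* $\alpha$ and the *linear size* $r$ are defined by

$$P(\sigma)=2^{-N\alpha(\sigma)}=r(\sigma)^N .$$

An empty cell has $r=0$. The $\delta$-*cluster* of $s$ consists of all $\sigma$ that differ from $s$ in at most $\delta M$ places. *Neighbors* differ in exactly one place. We put

$$\epsilon=|\gamma-1|,\qquad \ell(\delta)=\delta\ln(e/\delta),$$

so that a cluster has at most $e^{\ell(\delta)M}$ members.

"With high probability" (whp) refers to $N\to\infty$ with all other parameters fixed. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|x|$ for the Euclidean norm and $x_S$ for the restriction of $x$ to a set $S$ of coordinates.

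Two cell sizes play a special role. Let $Dt$ be the standard Gaussian measure, $H(x)=\int_x^\infty Dt$, and $H_Q=H(t\sqrt{Q/(1-Q)})$.

For random outputs and $\gamma<2$, the crowding index converges in probability to $\alpha_0$, where [4,5]

$$-\alpha_0\ln2=\min_{0\le Q<1}\Big[\tfrac12\ln(1-Q)+\frac{Q}{2(1-Q)}+\gamma\int Dt\,\ln H_Q\Big].$$

Whp some unit vector then has all stabilities $\sigma^\mu J\cdot\xi^\mu$ above a constant $k_0(\gamma)>0$ [4,5]. For $\gamma>2$ the cell is whp empty [1].

For the outputs of a teacher independent of the patterns, the mean crowding index converges to $\alpha_1$, where [6]

$$-\alpha_1\ln2=\max_{0\le Q<1}\Big[\tfrac12\ln(1-Q)+\frac Q2+2\gamma\int Dt\,H_Q\ln H_Q\Big].$$

This convergence also holds in probability. Deleting one pattern changes $\ln P$ by $-\ln w$, where $w$ is the posterior probability of its observed output given the other outputs. Since $\mathbb E\ln^2w\le2\max_{0<x\le1}x\ln^2x\le2$, the Efron–Stein inequality gives $\mathrm{Var}\ln P\le2M$.

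At $Q=0$ both brackets equal $-\gamma\ln2$, and their slopes are $-\gamma/\pi$ and $+\gamma/\pi$. Hence $\alpha_1<\gamma<\alpha_0$.

We shall use four standard tools.

* **Gordon's inequality** [12]. Let $G\in\mathbb R^{m\times n}$, $g\in\mathbb R^m$ and $h\in\mathbb R^n$ have independent standard Gaussian entries, and let $\psi$ be continuous. Then
$$\Pr\Big(\min_{|w|=1}\big[|G^Tw|+\psi(w)\big]<a\Big)\le2\Pr\Big(\min_{|w|=1}\big[|h|+g\cdot w+\psi(w)\big]\le a\Big).$$
* **Šidák's inequality** [13]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
* **Concentration** [14]. A 1-Lipschitz function deviates from its mean by $v$ with probability at most $2e^{-v^2/2}$ in Gauss space, and at most $2e^{-cmv^2}$ on the unit sphere of $\mathbb R^m$. Also $\mathbb E\|G\|\le\sqrt m+\sqrt n$.
* **Singular values** [15]. For square $G$, the singular values of $G/\sqrt n$ have limiting density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. For proportional $m,n$, the extreme singular values of $G$ are $|\sqrt m\pm\sqrt n|+o(\sqrt n)$. The latter also holds for random $\pm1$ entries.

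## III. Small cells and soft vectors

In this section $\epsilon\le1/2$, and $\bar\epsilon$ is any fixed positive number with $\bar\epsilon\ge\epsilon$. Let $A$ be the $M\times N$ matrix with rows $\xi^\mu/\sqrt N$. Whp $\|A\|\le3$.

Call $\lambda\in\mathbb R^M$ *compatible* with $\sigma$ if $\sigma^\mu\lambda_\mu\ge0$ for all $\mu$, and define

$$\kappa(\sigma)=\min\{|A^T\lambda|:\ |\lambda|=1,\ \lambda\text{ compatible with }\sigma\}.$$

This is the distance to infeasibility used in conic optimization [16]. Informally, a unit vector is *soft* if $|A^T\lambda|$ is small. We first show that the small cells are the sign patterns of soft vectors. We then ask how far such a vector can move without changing its signs.

### A. The profile of a soft vector

Let $z\in\mathbb R^M$ be the unit vector proportional to the Gaussian quantiles of orders $\mu/(M+1)$. For all $a\ge0$, fixed $\delta$ and large $M$,

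$$\#\{\mu:\sqrt M|z_\mu|\le a\}\le CaM+1,\qquad c\,\ell(\delta)\le\max_{|S|\le\delta M}|z_S|^2\le C\ell(\delta).\tag{1}$$

Let $D(\lambda)$ be the distance from $\lambda$ to the nearest permutation of $z$. For a uniformly random unit vector, $D\to0$ in probability. Indeed, the empirical law of a Gaussian sample converges together with its second moment.

**Lemma 1.** *Whp every unit vector satisfies $D(\lambda)^2\le C(|A^T\lambda|+\bar\epsilon)$. For fixed $\delta$, whp all $\nu\in\mathbb R^M$ and all $|S|\le\delta M$ satisfy*

$$|\nu_S|^2\le C|\nu|\,|A^T\nu|+C(\epsilon+\ell(\delta))|\nu|^2.\tag{2}$$

*Proof.* Apply Gordon's inequality to $G=\sqrt NA$ with $\psi=-\sqrt MD^2/2$. Put $\hat g=-g/|g|$. Then

$$g\cdot\lambda=-|g|+\tfrac12|g|\,|\lambda-\hat g|^2,\qquad|\lambda-\hat g|^2\ge D(\lambda)^2-4D(\hat g).$$

The auxiliary minimum is therefore whp at least $\sqrt N-\sqrt M-\bar\epsilon\sqrt N\ge-2\bar\epsilon\sqrt N$. This gives the first claim.

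For unit $\nu$, (1) yields $|\nu_S|\le D(\nu)+C\sqrt{\ell(\delta)}$. Take $\bar\epsilon=\epsilon+\ell(\delta)$ and rescale to obtain (2). ∎

**Lemma 2.** *Whp all $\sigma$ satisfy $c\,\kappa(\sigma)\le r(\sigma)\le C(\kappa(\sigma)+\bar\epsilon)$.*

*Proof.* For the lower bound assume $\kappa=\kappa(\sigma)>0$. By the minimax theorem, $\max_{|J|\le1}\min_\mu\sigma^\mu(AJ)_\mu$ is the minimum of $|A^T\lambda|$ over compatible $\lambda$ with $\sum|\lambda_\mu|=1$. This is at least $\kappa/\sqrt M$. So some $J_0$ with $|J_0|\le\sqrt M$ has $\sigma^\mu(AJ_0)_\mu\ge\kappa$ for all $\mu$.

By Šidák's inequality, the set $Y=\{y:\|Ay\|_\infty<1,\ \|y\|_\infty<1\}$ has Gaussian measure at least $c^N$, hence Lebesgue volume at least $c^N$. The set $J_0+\kappa Y$ lies in the cell. It also lies in the ball of radius $5\sqrt N$, where the Gaussian density exceeds $c^N$. Thus $P(\sigma)\ge(c\kappa)^N$.

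For the upper bound, first consider any $m\le N$ rows of $A$. Their Gram determinant $\Delta$ is a product of independent variables $\chi_i^2/N$, $N-m<i\le N$. Since $\mathbb E(\chi^2_i)^{-1/4}\le Ci^{-1/4}$, we have $\mathbb E\Delta^{-1/4}\le C^N$. By Markov's inequality and a union bound over the row sets, whp all these determinants exceed $c^N$. For standard Gaussian $J$, any $m\le N$ of the fields $X=AJ$ then have joint density at most $C^N$.

Put $v=\kappa(\sigma)+\bar\epsilon$. We may assume that $v$ is below a small absolute constant, since $r\le1$. Let $\lambda$ attain $\kappa(\sigma)$. For $a\ge v^{1/3}$, (1) and Lemma 1 give

$$\#\{\mu:\sqrt M|\lambda_\mu|\le a\}\le CaM+MD(\lambda)^2/a^2\le C_1aM,$$

where we take $C_1\ge1$. Hence the $j$-th smallest value of $\sqrt M|\lambda_\mu|$ exceeds $j/(2C_1M)$ whenever $j\ge2C_1v^{1/3}M$. Let $I$ be the set of indices with these ranks, and let $m=|I|$. Then

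$$0\le N-m\le Cv^{1/3}N,\qquad\prod_{\mu\in I}\sqrt M|\lambda_\mu|\ge c^N .$$

At least half the Gaussian measure of a cone lies in $|J|\le\sqrt{2N}$. On this part of the cell,

$$\sum_{\mu\in I}|\lambda_\mu||X_\mu|\le\lambda\cdot AJ\le v\sqrt{2N}.$$

So $X_I$ lies in a simplex, and

$$P(\sigma)\le2C^N\frac{(v\sqrt{2NM})^m}{m!\,\prod_I\sqrt M|\lambda_\mu|}\le C^Nv^m\le(Cv)^N .$$

The last step uses that $v^{-Cv^{1/3}}$ is bounded. ∎

### B. Counting soft vectors

Write $AA^T=\sum_j\omega_j^2u_ju_j^T$ with $0\le\omega_1\le\dots\le\omega_M$. If the signs and the basis of the kernel are chosen at random, $U=(u_1,\dots,u_M)$ is a Haar orthogonal matrix.

The quantile function of the quarter-circle law lies between $\pi x/2$ and $2x$. Interlacing with a maximal square submatrix of $A$ shifts indices by at most $|M-N|$. So whp

$$j/M-C_0\bar\epsilon\le\omega_j\le C_0(j/M+\bar\epsilon)\qquad\text{for all }j.\tag{3}$$

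Let $E_j=\mathrm{span}(u_1,\dots,u_j)$, with $E_j=\mathbb R^M$ for $j>M$. Let $y_{>j}$ be the projection of $y$ on $E_j^\perp$. We work at a fixed scale $\theta$ with

$$0<\theta\le\theta_0,\qquad\epsilon\le\theta/\ln(1/\theta),\tag{4}$$

where $\theta_0$ is a small absolute constant. Put $n=\lceil\theta M\rceil$ and $n_0=\lceil2C_0\theta M/\ln(1/\theta)\rceil\le n$. By (3), $\omega_j\ge j/(2M)$ for $j>n_0$. Consequently

$$|y_{>j}|\le2M|A^Ty|/j\qquad(j\ge n).\tag{5}$$

**Lemma 3.** *Assume (4), and let $\rho=\theta$ or $\rho=\theta^2$. There is a deterministic set $\mathcal N$ of at most $e^{C\theta M}$ unit vectors in $\mathbb R^n$ with the following property. Whp every unit $\lambda$ with $|A^T\lambda|\le\rho\theta$ lies within $C\rho$ of a net point $\hat\lambda=\sum_{j\le n}a_ju_j$, $a\in\mathcal N$.*

*Proof.* Expand $\lambda$ in the basis $u_j$. By (5), $|\lambda_{>n}|\le2\rho$. The first $n_0$ coefficients lie in the unit ball. Those with $n_0<j\le n$ lie in the ellipsoid with semi-axes $2\rho n/j$.

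By comparison of volumes, an ellipsoid with semi-axes $\rho_j\ge\rho$ is covered by $\prod(3\rho_j/\rho)$ balls of radius $\rho$. In total we need at most

$$(3/\rho)^{n_0}\prod_{j\le n}(6n/j)\le(3/\rho)^{n_0}(6e)^n\le e^{C\theta M}$$

centers. Normalizing the centers at most doubles the error. ∎

### C. Moving a soft vector

The next lemma removes coordinates of squared norm about $\theta^3$ by a move of length about $\theta$, without reversing any sign.

**Lemma 4.** *For every $\Lambda\ge1$ there is a $K$ with the following property. Fix $\theta>0$. Let a deterministic unit vector $\lambda$ and a set $S$ satisfy*

$$|S|\le\theta M,\qquad D(\lambda)^2+|\lambda_S|^2\le\Lambda\theta^3 .$$

*Let $E\subset\mathbb R^M$ be a uniformly random subspace of dimension $m\ge K\theta M$. For large $M$, with probability at least $1-Ce^{-cm}$ there is $\nu\in E$ with*

$$|\nu|\le3\theta,\qquad\nu_S=\lambda_S,\qquad|\nu_\mu|\le|\lambda_\mu|\ \ \forall\mu .$$

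*Proof.* Realize $E$ as the range of a Gaussian $M\times m$ matrix $G$. Put $b=\sqrt M\lambda/\theta$ and consider the box

$$\mathcal B=\{x:\ x_S=b_S,\ |x_\mu|\le|b_\mu|\ \forall\mu\}.$$

If $\mathcal B$ misses $\{Gy:|y|\le1\}$, some unit $w$ has $|G^Tw|<\min_{x\in\mathcal B}w\cdot x$. Put $\psi(w)=-\min_{x\in\mathcal B}w\cdot x$, so that $g\cdot w+\psi(w)\ge-\mathrm{dist}(g,\mathcal B)$. By Gordon's inequality, a miss has probability at most $2\Pr(|h|\le\mathrm{dist}(g,\mathcal B))$.

Now

$$\mathbb E\,\mathrm{dist}(g,\mathcal B)^2\le|S|+|b_S|^2+\sum_\mu\mathbb E(|g_\mu|-|b_\mu|)_+^2 .$$

Replacing $\lambda$ by the nearest permutation of $z$ bounds the last sum by

$$2MD(\lambda)^2/\theta^2+2\,\mathbb E\big[g_1^2\,\#\{\mu:\sqrt M|z_\mu|\le\theta|g_1|\}\big].$$

By (1), the total is at most $C\Lambda\theta M$. This is at most $m/16$ for large $K$.

By concentration, the inequalities $\mathrm{dist}(g,\mathcal B)<\sqrt m/2<|h|$ and $\|G\|\le3\sqrt M$ fail with probability at most $Ce^{-cm}$. Take $\nu=\theta Gy/\sqrt M$, where $|y|\le1$ and $Gy\in\mathcal B$. ∎

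In the other direction, a soft vector cannot move much farther without reversing many signs. The following lemma is a version, for a Haar matrix and an ellipsoid, of the local estimates for hyperplane tessellations of Oymak and Recht and of Dirksen and Mendelson [17]. A related cube-root scale occurs in one-bit compressed sensing with corrupted labels [18].

**Lemma 5.** *Assume (4). Whp any two unit vectors with*

$$|A^T\lambda|,\ |A^T\lambda'|\le\theta^2,\qquad\#\{\mu:\lambda_\mu\lambda'_\mu<0\}\le\theta M$$

*satisfy $|\lambda-\lambda'|\le C\theta$.*

*Proof.* Let $\eta=K\theta$ and $b=\lceil\eta M/100\rceil$. We first choose the absolute constant $K$ large and then $\theta_0$ small. The constants $c,C$ inside this proof do not depend on $K$.

*Step 1: small coordinates.* Fix a point $\hat\lambda$ of the net of Lemma 3 with $\rho=\theta$. It has the law of $g/|g|$. Each $g_\mu$ lies in $[0.055\eta,0.09\eta]$ with probability at least $0.013\eta$. Moreover $|g|/\sqrt M\in[0.9,1.1]$ except with probability $Ce^{-cM}$. By Chernoff's bound, except with probability $Ce^{-cb}$ there is a set $B$ of $b$ indices, determined by $\hat\lambda$, on which

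$$\eta/20\le\sqrt M\hat\lambda_\mu\le\eta/10 .$$

*Step 2: two uniform bounds.* Condition on $\hat\lambda$ and put $F_j=E_j\cap\hat\lambda^\perp$ for $j\ge n$. The matrix $U$ sends any fixed unit vector orthogonal to the coefficient vector of $\hat\lambda$ to a uniform unit vector $x$ in $\hat\lambda^\perp$. For such an $x$, writing $a_-=\max(-a,0)$,

$$\mathbb E|x_B|^2\le\frac b{M-1},\qquad\mathbb E\sum_{\mu\in B}(x_\mu)_-=\frac{(1+o(1))\,b}{\sqrt{2\pi M}} .$$

The functions $|x_B|$ and $\sum_B(x_\mu)_-$ have Lipschitz constants $1$ and $\sqrt b$.

The first function exceeds $C\sqrt{(b+j)/M}$ with probability at most $2e^{-3(b+j)}$. Take a $\frac12$-net of at most $5^j$ points on the unit sphere of $F_j$, and sum over $j$. Except with probability $Ce^{-cb}$,

$$|x_B|\le C_2\sqrt{(b+j)/M}\;|x|\qquad(j\ge n,\ x\in F_j).\tag{6}$$

The second function is below $b/(3\sqrt M)$ with probability at most $2e^{-cb}$. Let $k=\lfloor c_1b\rfloor$, and take a net of mesh $1/(24C_2)$ on the unit sphere of $F_k$. It has at most $C^k$ points, so a union bound applies if $c_1\le1$ is a small absolute constant. For large $K$ we have $k\ge n$. By (6), passing to the nearest net point changes the function by at most $b/(12\sqrt M)$. Hence, except with probability $Ce^{-cb}$,

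$$\sum_{\mu\in B}(x_\mu)_-\ge\frac{b\,|x|}{4\sqrt M}\qquad(x\in F_k).\tag{7}$$

Since $b\ge K\theta M/100$, for large $K$ these conclusions hold whp for all $e^{C\theta M}$ net points at once.

*Step 3: the remaining directions.* Given $\lambda$ and $\lambda'$, choose $\hat\lambda$ within $C\theta$ of $\lambda$. Decompose each point of the segment from $\lambda$ to $\lambda'$ as

$$y=\beta\hat\lambda+x(y)+y_{>k},\qquad|\beta|\le1,\quad x(y)\in F_k .$$

We have $|A^Ty|\le\theta^2$. By (5), the part of $y$ with indices $2^ik<j\le2^{i+1}k$ has norm at most $2^{1-i}\theta$. This part belongs to $F_{2^{i+1}k}$. Summing (6) over $i\ge0$ gives

$$|(y_{>k})_B|\le C\theta\sqrt{b/M}.\tag{8}$$

*Step 4: counting signs.* At $y=\lambda$ we have $\beta\ge1/2$ and $|x(\lambda)|\le C\theta<\eta$. By (6) and (8), $|(\lambda-\beta\hat\lambda)_B|\le C\theta\sqrt{b/M}$. On $B$ we have $\beta\hat\lambda_\mu\ge\eta/(40\sqrt M)$. So $\lambda_\mu>0$ for all but $Cb/K^2$ indices in $B$.

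Suppose that some $y$ on the segment has $|x(y)|=\eta$. Then (6)–(8) give

$$\sum_{\mu\in B}(y_\mu)_-\ge\Big(\frac\eta4-\frac\eta{10}-C\theta\Big)\frac b{\sqrt M}\ge\frac{\eta b}{10\sqrt M},\qquad|y_B|\le C\eta\sqrt{b/M}.$$

By the Cauchy–Schwarz inequality, $y_\mu<0$ for at least $cb$ indices in $B$. If $\lambda_\mu>0>y_\mu$, then $\lambda'_\mu<0$. For large $K$ we obtain $(c-C/K^2)b>\theta M$ opposite signs, a contradiction.

Thus $|x(\lambda')|<\eta$. Since $|\lambda'_{>k}|\le2\theta$, the vector $\lambda'$ lies within $C\eta$ of $\lambda$ or of $-\lambda$. Let $T$ be the set of opposite signs. By (2), $|\lambda_T|^2\le C(\theta^2+\epsilon+\ell(\theta))\le1/4$. Hence $\lambda\cdot\lambda'\ge-1/2$, which excludes the second case. ∎

We shall apply this in the following form. Here $s^S$ denotes $s$ with the outputs in $S$ reversed.

**Lemma 6.** *Assume (4) and fix $0<\delta\le\theta$. Whp the following holds for all $s$ and all $|S|\le\delta M$. If unit vectors $\lambda,\lambda'$ are compatible with $s$ and $s^S$ respectively, and $|A^T\lambda|,|A^T\lambda'|\le\theta^2$, then*

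$$|\lambda_S|^2\le C\theta\,(|A^T\lambda|+|A^T\lambda'|)+C(\epsilon+\ell(\delta))\,\theta^2.\tag{9}$$

*If $S$ consists of the $\lfloor\delta M\rfloor$ coordinates of $\lambda$ of largest modulus, then also*

$$|\lambda_S|^2\ge c\,\delta\ln(1/\theta).\tag{10}$$

*Proof.* Opposite signs occur only in $S$. By Lemma 5, $\nu=\lambda-\lambda'$ has norm at most $C\theta$. On $S$ we have $\lambda_\mu\lambda'_\mu\le0$, so $|\lambda_S|\le|\nu_S|$. Now (2) gives (9).

By Lemma 1, $D(\lambda)^2\le C\theta$. By (1), the $\lfloor\theta M\rfloor$ largest coordinates of $\lambda$ therefore have squared norm at least $c\,\theta\ln(1/\theta)$. The $\lfloor\delta M\rfloor$ largest carry at least their proportional share of it. ∎

## IV. From generalization to storage with a single error

The cells of index $\alpha_1$ fill almost all of the sphere. For $\gamma<2$, those of index $\alpha_0$ account for almost all labels. The two kinds can be neighbors. To see this, we use one of the patterns as the teacher.

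**Theorem 1.** *For Gaussian patterns, let $s^\mu=\mathrm{sgn}(\xi^1\cdot\xi^\mu)$, and obtain $\sigma$ by reversing $s^1$. For every $\gamma>0$, $\alpha(s)\to\alpha_1(\gamma)$ in probability. If $\gamma<2$, then $\alpha(\sigma)\to\alpha_0(\gamma)$ in probability. If $\gamma>2$, then $\mathcal C(\sigma)$ is whp empty.*

*Proof.* Condition on $\xi^1$ and rotate it onto the positive first axis. Write $J=(x,y)$ and $\xi^\mu=(h_\mu,g^\mu)$ for $\mu\ge2$. Let $V(x)$ be the Gaussian measure of

$$Y_x=\{y:\ |h_\mu|x+s^\mu g^\mu\cdot y>0\ \ \forall\mu\ge2\}.$$

Then $V$ is nondecreasing, and

$$P(s)=\int_0^\infty Dx\,V(x),\qquad P(\sigma)=\int_{-\infty}^0Dx\,V(x).$$

The sum of these integrals is the volume of the version space of the teacher $\xi^1$ for $M-1$ independent patterns. The first integral is at least half of the sum. Hence $\alpha(s)\to\alpha_1$.

The outputs $s^\mu=\mathrm{sgn}\,h_\mu$ are independent of the $g^\mu$. So $V(0)$ is the Gardner volume of $M-1$ random associations in dimension $N-1$. We have $P(\sigma)\le V(0)/2$, which settles the case $\gamma>2$.

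Let $\gamma<2$. Whp $\max|h_\mu|\le\ln N$, and some unit $y_0$ has $s^\mu g^\mu\cdot y_0\ge k_0$ for all $\mu\ge2$. For $-k_0/\ln N\le x\le0$ the set $Y_x$ then contains $Y_0+y_0$. At least half the measure of the cone $Y_0$ lies in $|y|\le\sqrt{2N}$, so

$$V(x)\ge\tfrac12e^{-\sqrt{2N}-1/2}\,V(0).$$

Integrating over these $x$ gives $P(\sigma)=e^{o(N)}V(0)$. ∎

Exponential jumps also occur for the binary inputs used in [9].

**Proposition.** *For independent unbiased $\pm1$ entries and $0<\gamma<1$, whp there are two nonempty neighboring cells whose crowding indices differ by at least a constant $c(\gamma)>0$.*

*Proof.* Here the constants may depend on $\gamma$. Whp all singular values of $A$ lie in $[c,C]$. For standard Gaussian $J$, every orthant of $X=AJ$ then has probability at least $c^N$. Moreover, any $k$ fields have joint density at most $C^k$.

Let $a$ be the first row of $A$ and $A'$ the other rows. Write $a=A'^Tb+a_\perp$, where $b=(A'A'^T)^{-1}A'a$. Then $|b|\le C$.

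Given $A'$, the norm $\|b\|_1$ is a convex $C$-Lipschitz function of $\xi^1$. Its variance is bounded, by the Efron–Stein inequality. Its mean is at least $c\sqrt N$, by Khintchine's inequality. Together with $|b|\le C$, this shows that whp at least $cN$ coordinates have $|b_\mu|\ge c/\sqrt N$. For small $v$, the density bound therefore gives

$$\Pr\nolimits_J\Big(\sum_{\mu\ge2}|b_\mu X_\mu|\le v\sqrt N\Big)\le(Cv)^{cN}.$$

Fix $v$ so small that this is less than half the volume of any cell.

Take $s=(+,\mathrm{sgn}\,b)$ and $\sigma=(-,\mathrm{sgn}\,b)$, with $\mathrm{sgn}\,0=+$. On the union of the two cells,

$$X_1=\sum_{\mu\ge2}|b_\mu X_\mu|+a_\perp\cdot J .$$

The last term is independent of $A'J$ and has variance at most 1. Hence

$$P(\sigma)\le\tfrac12P(\sigma)+e^{-v^2N/2}\big(P(s)+P(\sigma)\big).$$

For large $N$ this gives $P(\sigma)\le4e^{-v^2N/2}P(s)$. ∎

## V. On the sizes of nearby cells

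The crowding index thus has no modulus of continuity valid for all cells. One may still ask how large a cell can be when a very small one is close by. Near $\gamma=1$ we can answer this up to constant factors in $r$.

**Theorem 2.** *There are absolute constants $c,C,t_0>0$ such that, for Gaussian patterns and $\epsilon=|\gamma-1|\le t_0$, each of the following holds whp.*

*(a) Fix $0<\delta\le1/2$. For every $s$ and every $\sigma$ in its $\delta$-cluster,*

$$r(\sigma)\le C\big(r(s)+\epsilon+\ell(\delta)\big)^{2/3}.$$

*(b) Fix $\delta>0$ with $\epsilon^2\le\ell(\delta)\le t_0$. The $\delta$-cluster of every $s$ contains a $\sigma$ with $r(\sigma)\ge c\,\ell(\delta)^{2/3}$.*

*(c) Fix $t>0$ with $\epsilon\le t\le t_0$. There are neighbors $s,\sigma$ with $r(s)\le Ct$ and $r(\sigma)\ge c\,t^{2/3}$. If $\gamma>1$ and $t=\epsilon$, the cell of $s$ can be taken empty.*

*Proof of (a).* Let $t_1$ be a small absolute constant. Fix $t$ with $\epsilon+\ell(\delta)\le t\le t_1$, and put $\theta=t^{1/3}$. Then (4) holds. We claim that whp

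$$\kappa(s)\le t\quad\Longrightarrow\quad\kappa(s^S)\le C\theta^2\ \text{ for all }|S|\le\delta M.\tag{11}$$

Let $\lambda$ attain $\kappa(s)$. Lemma 3 with $\rho=\theta^2$ gives a net point $\hat\lambda$ within $C\theta^2$ of $\lambda$. By Lemma 1 and (1),

$$D(\hat\lambda)^2+|\hat\lambda_S|^2\le\Lambda\theta^3$$

for an absolute constant $\Lambda$.

Let $m=\lceil K\theta M\rceil$. Given $u_1,\dots,u_n$, we may realize $E_{n+m}$ as $E_n+E$, where $E$ is an independent uniform subspace of dimension $m$. The net points depend only on $u_1,\dots,u_n$, and there are at most $e^{C\theta M}$ pairs $(\hat\lambda,S)$. For a large absolute $K$, whp the conclusion of Lemma 4 therefore holds for all pairs satisfying its hypotheses.

Let $\nu\in E$ be the vector obtained for our pair. By (3), $|A^T\nu|\le\omega_{n+m}|\nu|\le C\theta^2$. Almost surely no $\hat\lambda_\mu$ vanishes, so we can define

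$$\lambda'_\mu=(1-\nu_\mu/\hat\lambda_\mu)\,\lambda_\mu .$$

The factor in parentheses lies in $[0,2]$ and is zero on $S$. Thus $\lambda'$ is compatible with $s^S$. Moreover

$$|\lambda'-(\lambda-\nu)|\le|\lambda-\hat\lambda|\le C\theta^2 .$$

It follows that $|\lambda'|\ge1/2$ and $|A^T\lambda'|\le C\theta^2$. This proves (11).

Apply (11) to the finitely many values $t=2^i(\epsilon+\ell(\delta))\le t_1$, $i\ge0$. We obtain

$$\kappa(\sigma)\le C(\kappa(s)+\epsilon+\ell(\delta))^{2/3}$$

whenever the expression in parentheses is at most $t_1/2$. Otherwise the same bound follows from $\kappa\le3$. Lemma 2 with $\bar\epsilon=\epsilon+\ell(\delta)$ converts it into (a).

*Proof of (b).* Put $\theta=\ell(\delta)^{1/3}$. Then $\epsilon\le\theta^{3/2}$, so (4) holds. Also $\delta\ln(1/\theta)\ge c\,\theta^3$.

Let $\lambda$ attain $\kappa(s)$, and let $S$ be the set of its $\lfloor\delta M\rfloor$ coordinates of largest modulus. If both $\kappa(s)$ and $\kappa(s^S)$ are at most $\theta^2$, then (9) and (10) give

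$$c\,\theta^3\le C\theta\big(\kappa(s)+\kappa(s^S)\big)+C\theta^{7/2}.$$

So in every case one of $\kappa(s)$ and $\kappa(s^S)$ is at least $c\,\theta^2$. Apply Lemma 2.

*Proof of (c).* Let $\Pi$ be the projection on $E_m$ with $m=\lfloor tM/2\rfloor$. Put $\lambda=\Pi e_1/|\Pi e_1|$, where $e_1$ is the first coordinate vector. Since $E_m$ is uniform, whp $\lambda_1^2=|\Pi e_1|^2\ge t/3$. By (3), $|A^T\lambda|\le Ct$.

Let $s=\mathrm{sgn}\,\lambda$ and $\sigma=s^{\{1\}}$. Lemma 2 gives $r(s)\le Ct$. Now use (9) with $\theta=t^{1/3}$ and $\ell(\delta)=t$. Either $\kappa(\sigma)>\theta^2$, or

$$t/3\le C\theta\,(t+\kappa(\sigma))+Ct\theta^2 .$$

In both cases $\kappa(\sigma)\ge c\,\theta^2$, and hence $r(\sigma)\ge c\,t^{2/3}$.

If $\gamma>1$ and $t=\epsilon$, then $m\le M-N$, so $A^T\lambda=0$. Any $J\in\mathcal C(s)$ would satisfy $\lambda\cdot AJ>0$. The cell is therefore empty. ∎

None of the three terms in (a) admits a larger exponent. For $r(s)$, use (c) at $\gamma=1$ with $\ell(\delta)\le t$. For $\epsilon$, use the empty cell in (c). For $\ell(\delta)$, apply (b) at $\gamma=1$ to a small center supplied by (c).

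In terms of crowding indices we obtain the following statements. Each $O(1)$ is bounded by an absolute constant.

**Corollary.** *For Gaussian patterns, the following hold whp.*

1. *Let $\gamma=1-\epsilon$ with $0<\epsilon\le t_0$. The largest and smallest crowding indices differ by $\log_2(1/\epsilon)+O(1)$. The largest difference between neighbors is $\frac13\log_2(1/\epsilon)+O(1)$.*
2. *Let $\gamma=1+\epsilon$ with $0<\epsilon\le t_0$. The largest cell with an empty neighbor has $\alpha=\frac23\log_2(1/\epsilon)+O(1)$.*
3. *Let $\delta>0$ and $\epsilon\le\ell(\delta)\le t_0$. Write the total volume of the $\delta$-cluster of $s$ as $2^{-N\alpha_{cl}(s)}$. Then $\max_s\alpha_{cl}(s)=\frac23\log_2(1/\ell(\delta))+O(1)$.*

*Proof.* In the first case the smallest singular value of $A$ exceeds $\epsilon/3$. By Lemma 2, all cells have $r\ge c\epsilon$. By (c) some cell has $r\le C\epsilon$, and the largest cell has $r\ge2^{-\gamma}$. For neighbors, (a) with $\ell(\delta)=\epsilon$ gives

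$$r(\sigma)/r(s)\le Cr(s)^{-1/3}\le C\epsilon^{-1/3},$$

and (c) attains this order.

The second claim follows from (a) and (c) with $t=\ell(\delta)=\epsilon$.

For the third, the volume of a cluster is between one and $2^M$ times that of its largest cell. Use (b) for all centers, and use (a) for the center given by (c) with $t=\ell(\delta)$. ∎

## VI. Storage with errors in the worst case

A random output sequence can be stored without errors up to $\gamma=2$. Some sequences, however, become unrealizable as soon as $\gamma>1$. Let $\delta_*$ be the smallest $\delta$ for which every $\delta$-cluster contains a nonempty cell. This is the error rate forced by the hardest target.

In geometric language, $\delta_*$ measures the tolerance of Radon partitions of the patterns; see [19] for Gaussian Radon partitions. Comparing the size of a cluster with Cover's count of the empty cells gives only $\delta_*=O(\epsilon)$. The true exponent is 3.

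**Theorem 3.** *For Gaussian patterns and $\gamma=1+\epsilon$, with $\epsilon>0$ below an absolute constant, whp*

$$\frac{c\,\epsilon^3}{\ln(1/\epsilon)}\le\delta_*\le C\epsilon^3\ln(1/\epsilon).$$

*Proof.* Write $L=\ln(1/\epsilon)$.

For the upper bound take $\theta=\epsilon L$ and $\delta=C_3\epsilon^3L$. For small $\epsilon$, condition (4) holds, and we have $\delta\le\ell(\delta)\le\epsilon$ and $\ln(1/\theta)\ge L/2$.

Suppose that the $\delta$-cluster of some $s$ contains only empty cells. By Lemma 2, $\kappa$ vanishes on the whole cluster. Let $\lambda$ attain $\kappa(s)$, and choose $S$ as in (10). Then (9) and (10) give $c\,\delta L\le C\epsilon^3L^2$. This is false for a large absolute constant $C_3$.

For the lower bound take $\lambda=u_1$ and $s=\mathrm{sgn}\,\lambda$. Then $A^T\lambda=0$ and $D(\lambda)\to0$ in probability. Given $\lambda$, realize $\ker A^T$ as $\mathbb R\lambda+E$. Here $E$ is an independent uniform subspace of dimension $M-N-1\ge\epsilon M/2$.

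Put $\theta=c_3\epsilon$ and define $\delta$ by $\ell(\delta)=\theta^3$. Then $\delta\ge c\,\epsilon^3/L$. By (1), whp every set with $|S|\le\delta M$ satisfies the hypotheses of Lemma 4 with an absolute $\Lambda$. There are at most $e^{\theta^3M}$ such sets. For a small absolute constant $c_3$, the lemma therefore supplies whp a vector $\nu\in E$ for each of them.

The vector $\lambda-\nu$ is nonzero, lies in $\ker A^T$, and is compatible with $s^S$. So $\mathcal C(s^S)$ is empty for every such $S$, and $\delta_*>\delta$. ∎

## VII. Summary

We have examined whether the similarity of nearby cells, found in [9] for typical centers, extends to all cells. For Gaussian patterns and every $\gamma<2$, a single output can separate the generalization volume from the Gardner volume. For binary patterns we have shown exponential jumps when $\gamma<1$.

For Gaussian patterns near $\gamma=1$, a weaker regularity holds in every cluster. It is a power law for the linear size, and its exponent $2/3$ cannot be improved. The same estimates give the volume available to a student with a prescribed error rate on the hardest target. They also show that unavoidable errors set in cubically above $\gamma=1$, up to a logarithmic factor.

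We have not determined the constants in Theorem 2, and the bounds of Theorem 3 differ by a factor of order $\ln^2(1/\epsilon)$. The proofs of both theorems use rotational invariance, so their extension to binary patterns remains open.
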